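# Global Minimization of the Planar Ginzburg-Landau Functional in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Ginzburg-Landau functional is a convex quadratic function plus one double well potential at each of the $N$ sites of a planar lattice domain. We study its global minimization for vector-valued fields with prescribed boundary values. On a domain with $h$ holes, we find a field within $\delta$ of the minimum energy in time $\exp(O(\sqrt{h+1}\,\log^6(N/\delta)))$, uniformly in the material constants and the boundary data. On a square this bound is quasi-polynomial, whereas general methods are exponential in $\sqrt N$. A quasi-polynomial algorithm for the continuous functional on a square follows. The key is a hidden convex structure: in the interior, every minimizer can be recovered from polylogarithmically many of its values by a convex program obtained from canonical duality. We also prove that the problem is NP-hard when $h$ is unrestricted, and that the factor $\sqrt h$ is optimal up to logarithms under the exponential time hypothesis.

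**Key Words:** Ginzburg-Landau functional, Double well potential, Global optimization, Canonical duality, Hidden convexity, XY model.

## 1 Introduction

Let $D\subset\mathbb Z^2$ be a set of $N$ sites, and let $\partial D$ consist of the sites outside $D$ that are adjacent to $D$. We consider the problem

$$
(\mathrm{GL}):\quad E_0=\min\Big\{E(u)=\frac12\sum_{xy}|u_x-u_y|^2+\frac\kappa4\sum_{x\in D}(1-|u_x|^2)^2\ \Big|\ u_x\in\mathbb R^q,\ u=g\text{ on }\partial D\Big\}.
$$

The first sum runs over the lattice edges with at least one end in $D$. The dimension $q\ge2$ is fixed, $\kappa>0$, and $g$ takes values in the closed unit ball $B$ of $\mathbb R^q$. We also allow $\kappa=\infty$, which means that $|u_x|=1$ on $D$. This gives the ground state problems of the ferromagnetic XY model ($q=2$) and Heisenberg model ($q=3$). A *hole* of $D$ is a finite connected component of $\mathbb Z^2\setminus D$, and $h$ denotes the number of holes.

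The problem comes from the Ginzburg-Landau functional

$$
I^\alpha(\mu)=\int_\Omega\Big[\frac12|\nabla\mu|^2+\frac\alpha2\Big(\frac12|\mu|^2-\beta\Big)^2\Big]dx,\qquad \Omega=[0,1]^2 .
$$

With $\mu=\sqrt{2\beta}\,u$ and $a=\alpha\beta$, we have $I^\alpha(\mu)=2\beta I(u)$, where

$$
I(u)=\int_\Omega\Big[\frac12|\nabla u|^2+\frac a4(1-|u|^2)^2\Big]dx. \tag{1}
$$

Finite differences of mesh $1/k$ turn (1) into (GL) on a square, with $\kappa=a/k^2$. For $q=2$ and large $a$, minimizers with boundary data of nonzero degree contain vortices. The asymptotic theory of Bethuel, Brezis and Hélein [4] locates them through another nonconvex minimization problem.

Fang, Gao, Lin, Sheu and Xing [8] proposed to treat the discrete functional by mathematical programming. They replaced the sum of the fourth powers of the nodal values by the square of the sum of their squares. The resulting model has a single double well term. They minimized it globally by canonical duality [11] and exhibited its hidden convexity, and its local extrema were classified in [18]. These results do not cover (GL), which has $N$ double well terms and can have a duality gap already for $N=5$ (Example 2).

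General methods give little for (GL). Fantuzzi and Fuentes [9] proved that finite elements combined with moment relaxations converge to the global minimizer of a polynomial functional when it is unique, but their result is asymptotic. Algorithms for sparse polynomial programs are exponential in the treewidth [5]. On a square they need time $\exp(O(\sqrt N\log(N/\delta)))$ for an error $\delta$, and we know of no better rigorous bound. Approximation schemes of the kind used for planar spin glasses [2] allow an error proportional to $N$, while $E_0=O(\sqrt N)$ on a square.

In this paper we solve (GL) itself. Section 2 shows that the canonical dual variable of a minimizer has polylogarithmic total mass on every interior square. Section 3 uses this to recover the minimizer on the square from a convex program with few parameters. Section 4 combines these programs into an algorithm with running time

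$$\exp\big(O(\sqrt{h+1}\,\log^6(N/\delta))\big)$$

(Theorem 3), and applies it to the functional (1) (Theorem 4). No assumption is made on uniqueness, nondegeneracy, or the number of vortices. Section 5 shows that the dependence on $h$ is essentially optimal (Theorem 5).

## 2 Format setting and the dual variable

Constants $C$, $c$ and those implied by $O(\cdot)$ depend only on $q$. In Sections 2 and 3, $\kappa$ is finite. For a set $S$ of sites, write

$$\mathcal G_S(u,z)=\sum_{xy\subset S}(u_x-u_y)\cdot(z_x-z_y),\qquad \mathcal G_S(u)=\mathcal G_S(u,u).$$

A *dyadic square* of side $s=2^j$ is a translate of $\{0,\dots,s-1\}^2$ by a vector of $s\mathbb Z^2$. The symbol dist refers to the maximum norm. For a dyadic square $Q$ of side $s$, let $Q_r=\{x:\operatorname{dist}(x,Q)\le r\}$, and put $3Q=Q_s$, $5Q=Q_{2s}$, $7Q=Q_{3s}$. We call $Q$ *deep* if $7Q\subset D$.

The canonical dual transformation of the double well potential is

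$$
W(z)=\frac\kappa4(1-|z|^2)^2=\max_{\sigma\in\mathbb R}\Big\{\frac\sigma2(1-|z|^2)-\frac{\sigma^2}{4\kappa}\Big\}. \tag{2}
$$

The dual variable of a field $u$ is therefore $\sigma_x=\kappa(1-|u_x|^2)$. Its sign is opposite to the convention of [8].

**Lemma 1.** *A minimizer $u$ of (GL) satisfies, at every $x\in D$,*

$$
\sum_{y\sim x}(u_x-u_y)=\sigma_xu_x,\qquad |u_x|\le1,\qquad 0\le\sigma_x\le4,\qquad W(u_x)\le1. \tag{3}
$$

**Proof.** The equation is the first order condition. Projecting all values onto $B$ increases no edge term and strictly decreases $W$ wherever $|u_x|>1$. Hence $|u_x|\le1$ and $\sigma_x\ge0$.

As a function of $z=u_x$ alone, the energy is $W(z)+2|z|^2-b\cdot z$ plus a constant, where $b=\sum_{y\sim x}u_y=(4-\sigma_x)u_x$. Comparing $u_x$ with $-u_x$ gives $b\cdot u_x\ge0$, so $\sigma_x\le4$ if $u_x\ne0$. If $u_x=0$, the Hessian is $(4-\sigma_x)$ times the identity, and the same bound follows. Finally, $W(u_x)=\sigma_x(1-|u_x|^2)/4\le 1$. $\Box$

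To bound the energy in the interior, we interpolate between $u$ and a constant unit vector without decreasing the modulus. Let $\omega$ be uniformly distributed in $B$. For $z\in B$ and $t\in[0,1]$, define

$$v=(1-t)z+t\omega,\qquad \varrho=(1-t)|z|+t,\qquad T(z,t)=\varrho\,\frac v{|v|},$$

with $T=0$ when $\varrho=0$. Almost surely $T(z,0)=z$, $T(z,1)=\omega/|\omega|$, and $|z|\le|T(z,t)|\le1$.

**Lemma 2.** *Let $s\ge2$ and $d=|z-z'|+2|t-t'|$. Then*

$$\mathbb E\,|T(z,t)-T(z',t')|^2\le C\,(d^2\log s+s^{-2}).$$

**Proof.** We have $|v-v'|\le d$ and $|\varrho-\varrho'|\le d$. This settles the case $\varrho\varrho'=0$. Otherwise,

$$|T(z,t)-T(z',t')|\le d+2\min\{1,\ d\varrho/|v|\}.$$

We claim that $\mathbb P(|v|\le\epsilon\varrho)\le16\epsilon^2$ for all $\epsilon>0$. If $t<\varrho/4$, then $|v|\ge\varrho-2t>\varrho/2$, which implies the claim. If $t\ge\varrho/4$, the event confines $\omega$ to a ball of radius $4\epsilon$. Its probability is then at most $\min\{1,(4\epsilon)^q\}\le16\epsilon^2$, because $q\ge2$. Consequently,

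$$\mathbb E\min\{1,d^2\varrho^2/|v|^2\}\le\int_0^1\min\{1,16d^2/y\}\,dy\le s^{-2}+32d^2\ln s.\qquad\Box$$

**Proposition 1.** *If $u$ minimizes (GL) and $Q$ is a deep square of side $s$, then*

$$\sum_{x\in3Q}\sigma_x\le C\log^2(2s).$$

**Proof.** By Lemma 1, we may assume that $s$ exceeds a large constant. Put

$$e(r)=\frac12\mathcal G_{Q_r}(u)+\sum_{x\in Q_r}W(u_x).$$

For integers $2s\le r<r+l\le3s$, let $t_x=(1-\operatorname{dist}(x,Q_r)/l)_+$, and compare $u$ with the random field $T(u_x,t_x)$. This field equals $u$ on the outer layer of $Q_{r+l}$ and beyond. It is a constant unit vector on $Q_r$, and its potential is nowhere larger than that of $u$. There are $O(sl)$ edges that lie in $Q_{r+l}$ but not in $Q_r$, and $|t_x-t_y|\le1/l$ on each. Minimality and Lemma 2 give

$$
e(r)\le e(r+l)\le A\Big(e(r+l)-e(r)+\frac sl\Big),\qquad A=C\log s\ge1. \tag{4}
$$

Suppose that $M=e(2s)\ge4A(2A+1)$. Set $r_0=2s$ and $r_{j+1}=r_j+\lceil2As/e(r_j)\rceil$. As long as $r_{j+1}\le3s$, inequality (4) yields $e(r_{j+1})\ge(1+\frac1{2A})e(r_j)$. Induction then shows that, for $j\le s/2$,

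$$r_j-2s\le j+\frac{2A(2A+1)s}{M}\le s,\qquad e(r_j)\ge M\Big(1+\frac1{2A}\Big)^j.$$

For $j=s/2$ and large $s$, this contradicts the bound $e(3s)\le Cs^2$ from Lemma 1. Hence $e(2s)\le C\log^2s$.

Now let $\chi_x=(1-\operatorname{dist}(x,3Q)/s)_+$, so that $\mathcal G_{5Q}(\chi)\le C$. Testing (3) with $\chi u$ gives

$$\sum_x\chi_x\sigma_x|u_x|^2=\mathcal G_{5Q}(u,\chi u)\le\tfrac32\mathcal G_{5Q}(u)+\tfrac12\mathcal G_{5Q}(\chi).$$

Since $\sigma_x=\sigma_x|u_x|^2+4W(u_x)$, we obtain $\sum_{3Q}\sigma_x\le4e(2s)+C$. $\Box$

**Remark 1.** Projection from a random point is an idea of Hardt, Kinderlehrer and Lin [14]. Garban and de Montgolfier [12, Theorem 1.5] used it to prove the interior energy bound $O(\log^2s)$ for lattice fields of unit length. The first part of the proof above is a version of their estimate that is uniform in $\kappa$.

## 3 Hidden convexity in the interior

When (2) is substituted into $E$, the Hessian in $u$ becomes the graph Laplacian minus $\mathrm{Diag}(\sigma)$. This matrix need not be positive semi-definite at a minimizer. Proposition 1 will allow us to make it positive definite by penalizing only a few sites.

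Fix a dyadic square $Q$ of side $s$, and let $\Lambda=12(1+\log_2s)$. We need the standard resistance estimate

$$
|z_x-z_y|^2\le\Lambda\,\mathcal G_K(z)\qquad(x,y\in K) \tag{5}
$$

for every square $K$ of side $t\le s$. To verify it, expand $z$ in the orthonormal cosine eigenfunctions of the graph Laplacian of $K$. They are indexed by $0\le j,k<t$ and bounded by $2/t$, and their eigenvalues are at least $4(j^2+k^2)/t^2$. By the Cauchy-Schwarz inequality, (5) holds with the constant

$$4\sum_{(j,k)\ne(0,0)}\frac1{j^2+k^2}\le12\sum_{1\le m<t}\frac1m\le\Lambda .$$

Let $\mathcal P$ be a partition of $3Q$ into dyadic squares, called *cells*, of side at most $s_0\le s$. The *node* $p_K$ of a cell $K$ is its lower left site. Put $\theta_K=8$ if $K$ is a single site, and $\theta_K=1/(8\Lambda)$ otherwise. Define a dual feasible set and a norm by

$$\mathcal S=\Big\{\tau\in\mathbb R^{3Q}\ \Big|\ \tau\ge0,\ \sum_{x\in K}\tau_x\le\theta_K\ \text{ for all }K\in\mathcal P\Big\},$$

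$$\|z\|_*^2=\mathcal G_{3Q}(z)+32\sum_K|z_{p_K}|^2 .$$

By (5), we have $\max_K|z|^2\le2|z_{p_K}|^2+2\Lambda\mathcal G_K(z)$. Summing over the cells, and treating single sites directly, we obtain

$$
\sum_x\tau_x|z_x|^2\le\frac14\|z\|_*^2\quad(\tau\in\mathcal S),\qquad\quad\|z\|_2^2\le2\Lambda s_0^2\|z\|_*^2. \tag{6}
$$

Given vectors $c_K\in B$, consider the following problem in the field $v:3Q\to\mathbb R^q$:

$$
(\mathrm{CP}):\quad\min_v\ \Phi(v)=\frac12\mathcal G_{3Q}(v)+16\sum_K|v_{p_K}-c_K|^2+\max_{\tau\in\mathcal S}\sum_{x\in3Q}\Big\{\frac{\tau_x}2(1-|v_x|^2)-\frac{\tau_x^2}{4\kappa}\Big\}.
$$

For each fixed $\tau\in\mathcal S$, the objective is quadratic in $v$, and (6) shows that its Hessian form is at least $\frac34\|\cdot\|_*^2$. Hence $\Phi$ is strongly convex. Problem (CP) has no boundary condition and involves neither $D$ nor $g$. Nevertheless, it recovers the minimizers of (GL).

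**Theorem 1.** *Let $u$ minimize (GL), and let $3Q\subset D$. Suppose that $2\sigma|_{3Q}\in\mathcal S$ and that $|c_K-u_{p_K}|\le\eta$ for all $K$. Then the solution $v$ of (CP) satisfies*

$$\max_{x\in Q}|v_x-u_x|\le48\Lambda s^3\big(e^{-\gamma s}+8\eta\big),\qquad\gamma=\frac1{6s_0\sqrt\Lambda}.$$

**Proof.** The inner maximization in (CP) has a unique solution, so $\Phi$ is differentiable. At $v$ this solution is

$$
\tau_x=\kappa\,(1-|v_x|^2-\lambda_K)_+\qquad(x\in K), \tag{7}
$$

where $\lambda_K\ge0$, and $\lambda_K>0$ only if $\sum_K\tau_x=\theta_K$.

Let $w=v-u$. Subtracting (3) from the optimality condition of (CP), we find that for every field $z$ on $3Q$,

$$
\mathcal G_{3Q}(w,z)+32\sum_Kw_{p_K}\cdot z_{p_K}=\sum_x(\tau_xv_x-\sigma_xu_x)\cdot z_x+\sum_xf_x\cdot z_x. \tag{8}
$$

Here $f_x=\sum_{y\sim x,\ y\notin3Q}(u_x-u_y)$, with the additional term $32(c_K-u_x)$ when $x=p_K$.

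Put $\phi_x=e^{-\gamma\operatorname{dist}(x,Q)}$ and $\zeta=\phi w$. We take $z=\phi^2w$ in (8) and estimate the three parts in turn.

*The left side.* On each edge,

$$(w_x-w_y)\cdot(\phi_x^2w_x-\phi_y^2w_y)=|\zeta_x-\zeta_y|^2-(\phi_x-\phi_y)^2\,w_x\cdot w_y,$$

and $(\phi_x-\phi_y)^2\le2\gamma^2\phi_x\phi_y$. By (6), the left side of (8) is at least

$$
\|\zeta\|_*^2-4\gamma^2\|\zeta\|_2^2\ge(1-8\gamma^2\Lambda s_0^2)\|\zeta\|_*^2\ge\tfrac34\|\zeta\|_*^2. \tag{9}
$$

*The nonlinear term.* At each site,

$$(\tau v-\sigma u)\cdot(v-u)=\frac{\tau+\sigma}2|w|^2+\frac{\tau-\sigma}2\big(|v|^2-|u|^2\big).$$

The function $t\mapsto\kappa t_+$ is nondecreasing. Comparing (7) with $\sigma_x=\kappa(1-|u_x|^2)_+$ therefore gives

$$(\tau_x-\sigma_x)(|v_x|^2-|u_x|^2)\le-\lambda_K(\tau_x-\sigma_x)\qquad(x\in K).$$

On a cell, $\phi^2$ varies by a factor of at most $e^{2\gamma s_0}<2$. Thus, whenever $\lambda_K>0$,

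$$\sum_{x\in K}\phi_x^2\tau_x\ge\theta_K\min_K\phi^2\ge\frac{\theta_K}2\max_K\phi^2\ge\sum_{x\in K}\phi_x^2\sigma_x .$$

It follows that $\sum_x\phi_x^2(\tau_x-\sigma_x)(|v_x|^2-|u_x|^2)\le0$. Since $(\tau+\sigma)/2\in\mathcal S$, inequality (6) yields

$$
\sum_x\phi_x^2(\tau_xv_x-\sigma_xu_x)\cdot w_x\le\tfrac14\|\zeta\|_*^2. \tag{10}
$$

*The source term.* The sum in the definition of $f_x$ has norm at most $4$. It is supported on the outer layer of $3Q$, where $\phi=e^{-\gamma s}$. Hence $\phi_x|f_x|\le4e^{-\gamma s}+32\eta$ everywhere, and

$$
\sum_x\phi_x^2f_x\cdot w_x\le12s\,(e^{-\gamma s}+8\eta)\,\|\zeta\|_2 . \tag{11}
$$

Combining (8)–(11) with (6), we get

$$\|\zeta\|_2^2\le2\Lambda s^2\|\zeta\|_*^2\le48\Lambda s^3(e^{-\gamma s}+8\eta)\|\zeta\|_2 .$$

Since $\zeta=w$ on $Q$, the theorem follows. $\Box$

The right partition and nodal values are not known in advance. However, there are few enough choices to try all of them.

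**Theorem 2.** *Let $s$ be a power of two, let $0<\epsilon\le1/2$, and put $L=\log(2s/\epsilon)$. There is a list of $\exp(O(L^5))$ fields on an $s\times s$ square, depending only on $q,\kappa,s,\epsilon$, with the following property. For every $D$ and $g$, every minimizer $u$ of (GL), and every deep square $Q$ of side $s$, some field of the list, translated to $Q$, is within $\epsilon$ of $u$ at all sites of $Q$.*

*For rational $\kappa$, the list can be computed in time $\exp(O(L^5))$ times a polynomial in the bit length of $\kappa$.*

**Proof.** Let $C_1$ be a large constant. If $s<C_1L^{3/2}$, we list all fields with values in a rational $\epsilon$-net of $B$. There are $\exp(O(L^4))$ of them.

Otherwise, let $s_0$ be the largest power of two not exceeding $s/(C_1L^{3/2})$. Since $\Lambda=O(L)$, we have $\gamma s\ge cC_1L$. With $\eta=\epsilon/(2000\Lambda s^3)$ and $C_1$ large, the bound of Theorem 1 is at most $\epsilon/2$.

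Consider a minimizer $u$ and a deep square $Q$. Start with the partition of $3Q$ into $O(L^3)$ cells of side $s_0$. Repeatedly split a cell into four whenever it has more than one site and $\sum_K\sigma_x>1/(16\Lambda)$. By Proposition 1, at most $16\Lambda\cdot C\log^2(2s)=O(L^3)$ cells of any given side are split. There are $O(L)$ possible sides, so the final partition has at most $C_2L^4$ cells for a constant $C_2$. Because $\sigma_x\le4$, this partition satisfies $2\sigma|_{3Q}\in\mathcal S$.

Such a partition is specified by one bit for each square examined, recording whether it was split. We can therefore enumerate the $2^{O(L^4)}$ refinements with at most $C_2L^4$ cells. For each one, we enumerate all choices of the $c_K$ in a rational $\eta$-net of $B$. There are $(C/\eta)^{qC_2L^4}=\exp(O(L^5))$ choices. For each choice, we compute the solution of (CP) within distance $\epsilon/2$ and list its restriction to $Q$. Theorem 1 gives the required property.

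It remains to bound the cost of solving (CP). The multipliers in (7) are found by sorting, so $\Phi$ and its gradient can be evaluated exactly at rational points in polynomial time. We have $\Phi(0)\le Cs^2$. Taking $\tau=0$ in the definition of $\Phi$ and using (6) then shows that the norm of the solution is polynomially bounded in $s$. The Euclidean modulus of strong convexity is at least $3/(8\Lambda s^2)$. The ellipsoid method [13] thus reaches the required distance in time polynomial in $s$, $\log(1/\epsilon)$ and the bit length of $\kappa$. $\Box$

**Remark 2.** That finitely many point values can determine a solution of a nonlinear equation is the principle of determining nodes of Foias and Temam [10]. The exponential weight in Theorem 1 follows Agmon [1]. Exponential localization under coarse constraints was used for linear elliptic problems by Målqvist and Peterseim [16]. Here the nodes are adapted to the dual variable, and the constraints defining $\mathcal S$ turn the nonlinear reconstruction into a convex program.

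## 4 Global minimum solution to the (GL) problem

We divide $D$ into *blocks* by a Whitney decomposition. The blocks are the maximal deep squares, together with the single sites that lie in no deep square. Let $H$ be the graph whose vertices are the blocks, two blocks being adjacent when a lattice edge joins them.

**Proposition 2.** *The treewidth of $H$ is $O(\sqrt{h+1}\,\log(2N))$.*

**Proof.** Let $\rho(x)\le N$ be the length of a shortest lattice path from $x\in D$ to the complement of $D$. Suppose that $x$ lies in a block of side $s$. The dyadic parent of this block is not deep, so $\rho(x)<16s$.

Follow a shortest path from any site to the complement. Its sites with $t\le\rho<2t$ lie in a box of side $t$, and they belong to disjoint blocks of side greater than $t/16$. There are $O(1)$ such blocks. Summing over $t=1,2,4,\dots$, we see that the path meets $O(\log(2N))$ blocks.

Now contract each block and each component of $\mathbb Z^2\setminus D$ to a vertex. The result is a finite planar graph containing $H$, in which every vertex is within distance $O(\log(2N))$ of one of $h+1$ vertices. Demaine, Fomin, Hajiaghayi and Thilikos [7] proved that a planar graph whose vertices are all within distance $r\ge1$ of a set of $k$ vertices has branchwidth, and hence treewidth, $O(r\sqrt k)$. This proves the claim. $\Box$

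**Theorem 3.** *Fix $q\ge2$. There is a deterministic algorithm that takes $D$, rational data $g:\partial D\to B$, a rational $\kappa>0$ or $\kappa=\infty$, and $0<\delta\le1/2$, and returns a feasible field $u$ with $E(u)\le E_0+\delta$. Its running time is*

$$\exp\big(O(\sqrt{h+1}\,\log^6(N/\delta))\big)$$

*times a polynomial in the length of the input.*

**Proof.** Let $\kappa_0=\lceil C_3(N/\delta)^2\rceil$ for a large constant $C_3$, and assume first that $\kappa\le\kappa_0$. On fields with values in $2B$,

$$|E(u)-E(u')|\le C(1+\kappa)N\max_x|u_x-u'_x| .$$

Choose $\epsilon=c\delta/((1+\kappa)N)$, so that a uniform error $\epsilon$ changes the energy by at most $\delta/2$.

Give each deep block the list of Theorem 2, discarding the fields that leave $2B$. Give each remaining site a rational $\epsilon$-net of $B$. Every list has at most $\ell=\exp(O(\log^5(N/\delta)))$ entries. Selecting one entry for each block defines a feasible field. Some selection is uniformly within $\epsilon$ of a global minimizer, so the best selection has energy at most $E_0+\delta/2$.

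The energy of a selection is a sum of terms, each depending on one block or on two blocks adjacent in $H$. If $H$ has treewidth $w$, a tree decomposition of width $O(w+1)$ can be found in time $2^{O(w)}N^{O(1)}$. Dynamic programming then finds the best selection in $\ell^{O(w+1)}N^{O(1)}$ operations; see [6, Chapter 7]. Proposition 2 gives the stated running time.

Now let $\kappa_0<\kappa\le\infty$. Compute a field $u'$ with error at most $\delta/2$ for the parameter $\kappa_0$. Every field of unit vectors has energy at most $8N$, so $u'$ has energy at most $9N$. In particular,

$$\sum_{x\in D}(1-|u'_x|)^2\le\sum_{x\in D}(1-|u'_x|^2)^2\le36N/\kappa_0 .$$

Replace each $u'_x$ by a nearest unit vector. This removes the potential. By the Cauchy-Schwarz inequality, it increases the edge sum by at most $CN/\sqrt{\kappa_0}\le\delta/4$. Rounding to rational unit vectors, by stereographic projection, costs at most another $\delta/4$. Since $E_0$ is nondecreasing in $\kappa$, the resulting field has energy at most $E_0+\delta$. $\Box$

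The last paragraph also shows that the optimal values for $\kappa_0$ and for $\kappa=\infty$ differ by at most $\delta$.

We now return to the functional (1). Let $g:\partial\Omega\to B$ have Lipschitz constant at most $M$, and assume that $a$ and the values of $g$ can be computed to any accuracy in polynomial time. Let $I_0$ be the minimum of $I$ over the fields in $H^1(\Omega;\mathbb R^q)$ with trace $g$.

**Theorem 4.** *Let $G=2+a+M$ and $0<\delta\le1/2$. The value $I_0$ can be computed within $\delta$ in time $\exp(O(\log^6(G/\delta)))$.*

**Proof.** Let $E_0$ be the value of (GL) on the interior nodes of the grid of mesh $1/k$, with $\kappa=a/k^2$ and $k\ge256$. Put $\rho=k^{-1/4}$. We show that

$$
|E_0-I_0|\le CG^2\rho. \tag{12}
$$

The result then follows from Theorem 3, with $h=0$, $k=O(G^8/\delta^4)$, and rational approximations of the data.

A Lipschitz extension of $g$ shows that $E_0,I_0\le CG^2$. For a lattice field $u$ with values in $2B$, let $\Pi u$ be its piecewise affine interpolant on the standard right triangles. The gradient part of $I(\Pi u)$ equals the edge sum of $E(u)$, up to $O(M^2/k)$ from the edges on $\partial\Omega$. The potential parts differ by at most $Ca/k+Cak^{-2}\sum_{xy}|u_x-u_y|$. Hence

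$$
|I(\Pi u)-E(u)|\le CG^2/k \tag{13}
$$

whenever either energy is $O(G^2)$.

Let $\nu:\Omega\to2B$ have a $CM$-Lipschitz trace that is within $CM\rho$ of $g$. Shrink $\nu$ onto the concentric square of side $1-2\rho$. Fill the remaining frame by interpolating linearly, along rays from the center, between the trace of $\nu$ and $g$. The new field $\nu'$ has trace $g$, is $CM$-Lipschitz in the frame, and satisfies

$$I(\nu')\le I(\nu)+CG^2\rho.$$

Taking $\nu=\Pi u$ for a lattice minimizer $u$, and using (13), we get $I_0\le E_0+CG^2\rho$.

Conversely, let $\nu$ minimize $I$. By projection, it has values in $B$. Let $\bar\nu$ be the mollification of $\nu'$ at radius $\rho/8$, and put $\nu''=\chi\bar\nu+(1-\chi)\nu'$. Here $\chi$ vanishes within distance $\rho/4$ of $\partial\Omega$, equals one beyond distance $\rho/2$, and has gradient $O(1/\rho)$. Let $u$ consist of the nodal values of $\nu''$.

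Within distance $3\rho/4$ of $\partial\Omega$, the field $\nu''$ is $CM$-Lipschitz. The grid squares in this region contribute $O(G^2\rho)$ to $I(\Pi u)$.

On all other grid squares, $\nu''=\bar\nu$. Its Dirichlet integral there is at most that of $\nu'$ on $\Omega$. Its potential integral differs from that of $\nu'$ by at most $Ca\rho\|\nabla\nu'\|_{L^2}\le CG^2\rho$. Its first and second derivatives are $O(\rho^{-1})$ and $O(\rho^{-2})$, so interpolation changes the integrand by at most $C(\rho^{-3}+a\rho^{-1})/k\le CG\rho$.

Thus $I(\Pi u)\le I_0+CG^2\rho$, and (13) completes the proof of (12). $\Box$

The construction of $\nu'$ also converts the computed lattice field into a field with trace $g$ and energy at most $I_0+\delta$.

**Remark 3.** For $q=1$, the interior energy bound fails because a minimizer may contain an interface of length comparable to $s$. That case is covered by a different method. After discretizing the values of $u_x$, the minimum cut construction of Ishikawa [15] solves it in time polynomial in $N$, $\kappa$ and $1/\delta$.

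## 5 Dependence on the number of holes

All couplings in (GL) favor alignment. On a domain with many holes, however, the boundary data can make the model imitate a planar antiferromagnetic Ising model in a field, which Barahona [3] showed to be NP-hard. Recall that the exponential time hypothesis (ETH) excludes algorithms of running time $2^{o(n)}$ for 3-SAT with $n$ variables.

**Theorem 5.** *Fix $q\ge2$. Computing $E_0$ within $\delta$ is NP-hard, even if $|g|=1$, $1/\delta$ is polynomially bounded in $N$, and $\kappa$ is either infinite or polynomially bounded in $N$. Under ETH, no algorithm solves these instances in time*

$$2^{o(\sqrt h)}\exp\big(\log^{O(1)}(N/\delta)\big).$$

**Proof.** Computing the independence number $\iota(\Gamma)$ of a planar graph $\Gamma$ with $n$ vertices is NP-hard. Under ETH it cannot be done in time $2^{o(\sqrt n)}$; see [6, Chapter 14] for the equivalent vertex cover problem.

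Replace a vertex by a path of three vertices, sharing its edges between the two ends in a planar way. This raises $\iota$ by one. Subdividing an edge twice also raises $\iota$ by one. After a linear increase in size, we may therefore assume that all degrees $d_i$ are at most three and that a proper 3-coloring is given. For signs $\varepsilon_i=\pm1$, put

$$
F(\varepsilon)=\sum_{ij}(1+\varepsilon_i)(1+\varepsilon_j)-\sum_i(1+\varepsilon_i)=\text{const}+\sum_{ij}\varepsilon_i\varepsilon_j+\sum_i(d_i-1)\varepsilon_i .
$$

Then $\min F=-2\iota(\Gamma)$. Represent the colors by three coplanar unit vectors at mutual angles $2\pi/3$, and let $\mathbf n_i$ be the vector of vertex $i$.

By the observation after Theorem 3, it suffices to treat $\kappa=\infty$. Up to a known constant,

$$
E(u)=\sum_{xy\subset D}(1-u_x\cdot u_y)-\sum_{x\in D}b_x\cdot u_x,\qquad b_x=\sum_{y\in\partial D,\ y\sim x}g_y .
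$$

*The domain.* Vertex $i$ becomes a horizontal path of bounded length, its *spine*, containing $q-1+d_i$ well separated interior sites called *junctions*. At $q-1$ of the junctions we attach one site above and one site below, called *teeth*. At each other junction we attach a *wire* on one side and a stub of two sites on the other. The wires are lattice paths that join the spines according to the edges of $\Gamma$.

We make every wire have $m+O(1)$ edges, where $m=\Theta(n^4)$. To do so, draw $\Gamma$ with disjoint lattice paths in an $O(n)\times O(n)$ grid [17], magnify by $t=C_4n^2$, and insert the spines. Each wire then has length $O(n^2t)$ and is adjacent to its own empty square of side $ct$. For $C_4$ large, a serpentine in this square brings it to the common length, up to $O(1)$. We keep distinct strands, bends and junctions at distance at least six. The holes of $D$ correspond to the bounded faces of $\Gamma$, so $h=O(n)$, while $N=n^{O(1)}$.

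*The boundary data.* Let $e_{i1},\dots,e_{i,q-1}$ be an orthonormal basis of $\mathbf n_i^\perp$, and put $J=\pi^2/(12m)$. We require:

- $b_x=e_{ij}$ and $b_x=-e_{ij}$ on the two teeth of the $j$th pair at vertex $i$;
- $b_x=-J(d_i-1)\mathbf n_i$ at one end of spine $i$;
- $b_x=0$ at all other sites.

These values can be realized with $|g|=1$. Give the four diagonal neighbors of each junction the values $\pm e$ alternately, for a fixed unit vector $e$. Their contributions cancel. Each tooth then has one further boundary neighbor, which supplies $\pm e_{ij}$.

At every other site of degree two, give the two boundary neighbors opposite values. This is consistent at a bend, since the two sites sharing the inner boundary neighbor each have an unshared one. Each remaining end site has three unshared boundary neighbors, and every vector of $B$ is a sum of three unit vectors.

*The energy.* Minimizing over a pair of teeth attached to a site with value $z$ gives a constant minus $|z+e_{ij}|+|z-e_{ij}|$. Moreover,

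$$|z+e_{ij}|+|z-e_{ij}|\le2\sqrt2\,\big(1-\tfrac18(z\cdot e_{ij})^2\big),$$

with equality when $z\cdot e_{ij}=0$. Ignore for the moment the wires and the term containing $J$. The energy of a spine with its teeth and stubs then has exactly two minimizers, in which the spine is constant and equal to $\pm\mathbf n_i$.

If this energy exceeds its minimum by $X$, consecutive values on the spine differ by $O(\sqrt X)$. Their components along each $e_{ij}$ are also $O(\sqrt X)$. Hence, for a suitable sign $\varepsilon_i$,

$$
X\ge c\,r_i^2,\qquad r_i=\max_{x\in\text{spine }i}|u_x-\varepsilon_i\mathbf n_i| . \tag{14}
$$

A wire whose end values make an angle $\vartheta$ has minimum energy $\vartheta^2/(2m)+O(m^{-2})$. Equal steps along a shortest arc give the upper bound. Every step angle $\vartheta_k$ of an optimal wire therefore satisfies $\vartheta_k^2=O(1/m)$, so $1-\cos\vartheta_k\ge\frac12\vartheta_k^2(1-O(1/m))$. The lower bound follows from $\sum_k\vartheta_k\ge\vartheta$ and the Cauchy-Schwarz inequality.

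For the end values $\varepsilon_i\mathbf n_i$ and $\varepsilon_j\mathbf n_j$, the angle is $2\pi/3$ if the signs agree and $\pi/3$ otherwise. Thus

$$\frac{\vartheta^2}{2m}=\frac{5\pi^2}{36m}+J\varepsilon_i\varepsilon_j .$$

A deviation $r_i$ changes the optimal energies of the incident wires and the field term by $O(r_i/m)$. By (14), the net gain from it is at most $O(m^{-2})$. We conclude that

$$E_0=E_*+J\min F+O(n/m^2)=E_*-2J\,\iota(\Gamma)+o(J),$$

where $E_*$ is explicitly computable. For large $n$, an approximation of $E_0$ within $\delta=1/(5m)$ determines $\iota(\Gamma)$. Finally, replacing $g$ by sufficiently close rational unit vectors, with $O(\log n)$ bits, changes $E_0$ by $o(J)$.

Since $h=O(n)$ and $N/\delta=n^{O(1)}$, both assertions follow. $\Box$

## 6 Examples

Two small instances with $q=2$ show how (GL) relates to the single double well problem of [8].

**Example 1.** Let $D$ be one site whose four boundary values are unit vectors with sum zero, and let $\kappa=8$. Then

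$$E(z)=2(1-|z|^2)^2+2|z|^2+2 .$$

This is a Mexican hat potential. Its minimizers form the circle $|z|^2=1/2$, with $E_0=7/2$ and $\sigma=4$. The bound on $\sigma$ in Lemma 1 is therefore attained.

**Example 2.** Let $D$ consist of the origin and its four neighbors, and let $\kappa=\infty$. Put $g(\pm2,0)=\pm e_1$ and $g(0,\pm2)=\pm e_2$, and put $g(x_1,x_2)=x_1x_2e_1$ at the four sites $(\pm1,\pm1)$. Eliminating the four outer sites leaves

$$16-\sum_{j=1}^2\big(|z+e_j|+|z-e_j|\big)=16-2\sum_{j=1}^2\sqrt{1+\sqrt{1-z_j^2}},\qquad |z|=1 .$$

This expression is strictly convex in $(z_1^2,z_2^2)$. There are exactly four global minimizers, $z=(\pm1,\pm1)/\sqrt2$, and

$$E_0=16-2\sqrt{4+2\sqrt2}\approx10.774 .$$

The Lagrangian dual function does not change when the field is given a third component with zero boundary values. With that component, $z=e_3$ has energy $16-4\sqrt2\approx10.343$. The duality gap thus exceeds $0.43$, although $D$ has only five sites and no hole.

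## 7 Conclusions

The vector-valued Ginzburg-Landau functional can be globally minimized in quasi-polynomial time on planar lattice domains without holes, and in continuous form on a square. In particular, the lattice problem with inverse polynomial accuracy is not NP-hard on such domains unless every problem in NP has a quasi-polynomial algorithm. The convex structure found in [8] for one double well survives locally, once polylogarithmically many nodal values are fixed. With $h$ holes, the exponent $\sqrt h$ is optimal up to logarithmic factors under ETH.

The algorithm enumerates large lists and is not intended for practical computation in its present form. We have not optimized the power of the logarithm. Whether domains without holes admit an algorithm polynomial in $N$ and $1/\delta$ remains open.
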